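# The Approximation Threshold of Gaussian Clustering via Bregman Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well $n$ Gaussian distributions can be summarized by $k$ Gaussians in polynomial time under the Kullback-Leibler divergence. This is the clustering objective of Gaussian mixture reduction, and it contains Itakura-Saito clustering as the centered diagonal case. Earlier guarantees depend on the conditioning of the input. We treat the objective as the Bregman Information of a proper score and show that, relative to one anchor per cluster, it is controlled by a monotone submodular function. For every fixed $k$, this gives a polynomial-time approximation with ratio $k+O(k^{2/3})$, for any dimension, means, covariances, and weights. The leading constant is optimal under the Small Set Expansion Hypothesis, which excludes every ratio below $k-1$. Linear growth in $k$ is necessary unless P = NP. We also give an $O(k^2)$-approximation whose running time is polynomial in $k$. Last, we show that the analogous problem in the dual space of the score is inapproximable for $k\ge 3$.

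# 1 Introduction

## 1.1 Motivation

Many probabilistic models produce more Gaussians than can be stored or inspected. Examples are the components of a large mixture, the outputs of a variance regression model, and the short-time spectra of a speech signal. The usual remedy is to group them and keep one prototype per group. This approach goes back to vector quantization with the Itakura-Saito divergence (Buzo et al., 1980), and was extended to multivariate Gaussians by Goldberger and Roweis (2004) and Davis and Dhillon (2006).

The resulting algorithms resemble $k$-means, which has a polynomial-time approximation scheme for every fixed $k$. It is natural to ask whether this guarantee survives once covariances are clustered together with means. We show that it does not, and we identify what replaces it.

## 1.2 Overview

Clustering with Bregman divergences was systematized by Banerjee et al. (2005). Its approximation theory mostly concerns *$\mu$-similar* divergences, which stay within a factor $1/\mu$ of a fixed quadratic form. For these, Ackermann et al. (2010) give an approximation scheme with running time exponential in $1/\mu$. Seeding methods achieve ratios that depend on $\mu$ (Jegelka et al., 2009). For Gaussians, $\mu$ tends to zero as the covariances spread out.

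The survey of Blömer et al. (2016) records the lack of general guarantees beyond this class. One exception concerns categorical distributions, where an $O(\log n)$-approximation (Chaudhuri and McGregor, 2008) and APX-hardness (Cicalese and Laber, 2018) are known. Ackermann et al. (2011) prove NP-hardness of exact Bregman clustering when $k$ is part of the input. For Gaussian and Itakura-Saito clustering, we know of no earlier ratio that depends on $k$ alone, and of no inapproximability result for fixed $k$.

Our objective is related to the framework of Gruber (2025), in which a proper score determines its own variance, the Bregman Information, through a bias-variance decomposition. That work uses this variance to quantify uncertainty, and does not consider clustering. In our algorithms, the variance of two points supplies a distance, and the decomposition in Lemma 1 lets us bound the variance of a cluster through a deliberately biased center. We choose this center so that its entropy is submodular in the cluster.

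The **core contributions** are the following.

- We bound the Gaussian Bregman Information from both sides by a submodular surrogate, with constants independent of dimension and conditioning (cf. Section 2).
- We derive a $(k+O(k^{2/3}))$-approximation for fixed $k$ and an $O(k^2)$-approximation for arbitrary $k$ (cf. Section 3).
- We prove matching lower bounds for fixed $k$, and separate the problem from its dual-space counterpart (cf. Section 4).

## 1.3 Preliminaries

We first express the objective as a Bregman Information. We then collect the required facts on a symmetric divergence and on submodular functions.

### 1.3.1 Proper Scores and Bregman Information

Under the log score, a Gaussian with covariance $\Sigma$ has entropy $\frac12\ln\det\Sigma$ plus a constant. The Bregman divergence of $-\ln\det$ on positive definite $d\times d$ matrices is
$$D(P,Q)=\operatorname{tr}(Q^{-1}P)-d-\ln\det(Q^{-1}P)\ \ge 0 .$$
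We write the target first and the prediction second. Following Calvo and Oller (1990), we represent $\mathcal N(m,\Sigma)$ by its moment matrix
$$P=\begin{pmatrix}\Sigma+mm^\top&m\\ m^\top&1\end{pmatrix}.$$
By block inversion, $D$ is twice the Kullback-Leibler divergence of the corresponding Gaussians, which is twice the excess expected log score. A weighted mean of moment matrices represents the moment-matched Gaussian. It therefore suffices to cluster positive definite matrices. Diagonal matrices give the Itakura-Saito divergence.

**Definition 1.** An input consists of rational positive definite matrices $P_1,\dots,P_n$, rational weights $w_i>0$, and an integer $k$. For a nonempty $K\subseteq[n]$, let $w(K)=\sum_{i\in K}w_i$ and $M_K=w(K)^{-1}\sum_{i\in K}w_iP_i$. The **cost** of $K$ is
$$\operatorname{cost}(K)=\sum_{i\in K}w_iD(P_i,M_K)=w(K)\ln\det M_K-\sum_{i\in K}w_i\ln\det P_i .$$
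The least total cost of a partition of $[n]$ into at most $k$ clusters is denoted by $\mathrm{OPT}$.

Thus $\operatorname{cost}(K)/w(K)$ is the Bregman Information of a random member of $K$. It is the variance term in the following decomposition.

**Lemma 1 (Banerjee et al., 2005).** For every positive definite $Q$,
$$\sum_{i\in K}w_iD(P_i,Q)=\underbrace{\operatorname{cost}(K)}_{\text{Variance}}+\underbrace{w(K)\,D(M_K,Q)}_{\text{Bias}} .$$

Hence any center, whether or not it is a moment matrix, gives an upper bound on the cost. Also, splitting a cluster never increases the cost. We may assume that there are more than $k$ distinct matrices and that an optimal partition has exactly $k$ clusters.

### 1.3.2 A Symmetric Divergence

The Bregman Information of two equally likely matrices is
$$J(P,Q)=\ln\det\tfrac{P+Q}{2}-\tfrac12\ln\det P-\tfrac12\ln\det Q .$$
Both $D$ and $J$ are invariant under a common congruence of their arguments. They equal $\sum_x\varphi(x)$ and $\sum_x\psi(x)$, respectively, where $x$ runs over the eigenvalues of $Q^{-1}P$ and
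$$\varphi(x)=x-1-\ln x,\qquad \psi(x)=\ln\frac{1+x}{2\sqrt x}.$$

**Lemma 2.** The following inequalities hold.

1. $J(P,Q)\le D(P,Q)/2$.
2. $J(P,R)\le 2J(P,Q)+2J(Q,R)$.
3. $\varphi(\min\{x,2\})\le 6\psi(x)$ and $x\le 2\varphi(x)+2$ for $x>0$.
4. $\psi(x)\le\frac12\ln x$ for $x\ge1$, and $\psi(x)\ge\frac1{12}\ln x>\frac1{18}$ for $x\ge2$.

*Proof.* Item 1 follows from $\ln\frac{1+x}2\le\frac{x-1}2$. Item 2 follows from the theorem of Sra (2016) that $\sqrt J$ is a metric.

For item 3, both $\varphi$ and $\psi$ vanish at $1$, and $\varphi'(x)=2(1+x)\psi'(x)$. This gives $\varphi\le6\psi$ on $(0,2]$, and $\psi$ increases beyond $2$. The second inequality is $2\ln x\le x$.

The first part of item 4 follows from $\frac{1+x}2\le x$. For the second, $\psi(e^t)=\ln\cosh(t/2)$ is convex and vanishes at $0$, so $\psi(e^t)/t$ increases for $t>0$. Finally, $\psi(2)=\frac12\ln\frac98>\frac1{12}\ln2$. ∎

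### 1.3.3 Submodular Functions

A set function $F$ with $F(\emptyset)=0$ is **monotone submodular** if its increments $F(A\cup\{i\})-F(A)$, for $i\notin A$, are nonnegative and do not increase as $A$ grows. For such a function, the **Lovász extension**
$$z\mapsto\int_0^1F(\{i:z_i\ge\theta\})\,d\theta$$
is convex on $[0,1]^n$ (Lovász, 1983). We also need two standard inequalities.

**Lemma 3.** Let $F$ be monotone submodular. Let $A_s\subseteq K$ and $\alpha_s\ge0$ satisfy $\sum_{s:\,i\in A_s}\alpha_s\ge1$ for every $i\in K$. Then
$$\sum_{i\in K}\big(F(K)-F(K\setminus\{i\})\big)\le F(K)\le\sum_s\alpha_sF(A_s).$$

*Proof.* Add the elements of $K$ in any order, with increments $m_i\ge0$. These sum to $F(K)$. Submodularity gives $F(K)-F(K\setminus\{i\})\le m_i$ and $F(A_s)\ge\sum_{i\in A_s}m_i$. Summing proves both claims. ∎

## 1.4 Approximation Guarantees and Their Limits

We can now state the main results. All implied constants are universal, and the dimension is part of the input.

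**Theorem 1.** There are deterministic algorithms that, for every input, return a partition into at most $k$ clusters of cost at most

- (a) $(k+O(k^{2/3}))\,\mathrm{OPT}$, in time $n^{O(k)}$ times a polynomial in the input size;
- (b) $O(k^2)\,\mathrm{OPT}$, in time polynomial in the input size.

**Theorem 2.** Fix $k$ and $\gamma>0$. Consider unit weights and diagonal matrices with integer entries bounded by a polynomial in $n$.

- (a) For $k\ge4$, it is NP-hard to achieve the ratio $\frac k2-1+\frac1{2k}-\gamma$.
- (b) For $k\ge3$, under the Small Set Expansion Hypothesis of Raghavendra and Steurer (2010), it is NP-hard to achieve the ratio $k-1-\gamma$.

If P ≠ NP, the best polynomial-time ratio for fixed $k$ is therefore $\Theta(k)$. If the Small Set Expansion Hypothesis also holds, it is $(1+o(1))k$.

# 2 A Submodular Surrogate induced by the Bias-Variance Decomposition

Replacing $D$ by a symmetric proxy, as Chaudhuri and McGregor (2008) do for categorical distributions, is not sufficient here. A point of negligible weight can have enormous variance in one direction. It then inflates the cluster mean, and every other member pays for this. Several points that inflate the same direction share the expense. Our surrogate records this sharing.

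## 2.1 Comparing the Surrogate with the Bregman Information

**Definition 2.** Fix $\varepsilon\in(0,1]$, a positive definite **anchor** $B$, and a **capacity** $W>0$. Define the excess matrices
$$E_i=\big(B^{-1/2}P_iB^{-1/2}-2I\big)_+ ,$$
where $(\cdot)_+$ sets negative eigenvalues to zero. For $A\subseteq[n]$, put
$$Q(A)=B^{1/2}\Big(I+\frac\varepsilon W\sum_{i\in A}w_iE_i\Big)B^{1/2},\qquad G(A)=\ln\frac{\det Q(A)}{\det B},$$
$$F(A)=\underbrace{\varepsilon\sum_{i\in A}w_iJ(P_i,B)}_{\text{Distance to the anchor}}+\underbrace{W\,G(A)}_{\text{Inflation}} .$$

By congruence invariance, we may take $B=I$ in the next two proofs.

**Lemma 4.** The function $F$ is monotone submodular. Further, $J(Q(A),B)\le G(A)/2$, and for every $i\in A$,
$$D(P_i,Q(A))\le G(A)+\frac{6}{\varepsilon w_i}\big(F(A)-F(A\setminus\{i\})\big).\tag{1}$$

*Proof.* Adding a point $i$ to $A$ increases $G$ by
$$\ln\det\Big(I+\frac{\varepsilon w_i}{W}E_i^{1/2}Q(A)^{-1}E_i^{1/2}\Big).$$
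This is nonnegative and does not increase as $A$ grows, so $F$ is monotone submodular. The bound on $J$ follows from $Q(A)\succeq I$ and Lemma 2(4).

Now let $i\in A$ and $Q=Q(A)$. We have $Q^{-1}\preceq I$ and $0\prec P_i-E_i\preceq P_i$. Hence
$$D(P_i,Q)\le D(P_i-E_i,I)+\operatorname{tr}(Q^{-1}E_i)+G(A).$$
The eigenvalues of $P_i-E_i$ are those of $P_i$ truncated at $2$. By Lemma 2(3), the first term is at most $6J(P_i,I)$.

For the second term we use a log-determinant inequality familiar from online learning (Hazan et al., 2007):
$$0\le D\big(Q(A\setminus\{i\}),Q\big)=G(A)-G(A\setminus\{i\})-\frac{\varepsilon w_i}W\operatorname{tr}(Q^{-1}E_i).$$
These two bounds give (1). ∎

Conversely, the surrogate is small whenever some center near the anchor serves $A$ well.

**Lemma 5.** If $w(A)\le W$, then for every positive definite $M$,
$$F(A)\le W\min\{D(B,M),\,12J(M,B)\}+115\,\varepsilon\Big(\sum_{i\in A}w_iD(P_i,M)+2WJ(M,B)\Big).$$

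*Proof.* Obtain $R$ from $M$ by replacing each eigenvalue $x$ with $\max\{x/3,1\}$. For $x>3$ we have $\ln(x/3)\le\varphi(1/x)$ and $\ln(x/3)\le12\psi(x)$. Therefore
$$\ln\det R\le\min\{D(I,M),\,12J(M,I)\}.$$
Moreover, $R^{-1}\preceq I$ and $R^{-1}\preceq3M^{-1}$. So $D(Q(A),R)\ge0$ implies
$$G(A)\le\ln\det R+\frac{3\varepsilon}W\sum_{i\in A}w_i\operatorname{tr}(M^{-1}E_i).\tag{2}$$

Let $s_i$ be the rank of $E_i$. It counts the eigenvalues of $P_i$ above $2$, so $s_i\le18J(P_i,I)$ by Lemma 2(4). The matrix $M^{-1/2}E_iM^{-1/2}$ has rank $s_i$ and is dominated by $M^{-1/2}P_iM^{-1/2}$. By Weyl's monotonicity theorem, its trace is at most the sum of the $s_i$ largest eigenvalues of the latter matrix. Lemma 2(3) gives
$$\operatorname{tr}(M^{-1}E_i)\le2D(P_i,M)+2s_i\le2D(P_i,M)+36J(P_i,I).$$
Substituting into (2), we obtain
$$F(A)\le W\ln\det R+\varepsilon\sum_{i\in A}w_i\big(6D(P_i,M)+109J(P_i,I)\big).$$
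Finally, $J(P_i,I)\le D(P_i,M)+2J(M,I)$ by Lemma 2(1) and (2), and $w(A)\le W$. ∎

The rank argument requires no common eigenbasis. This is why the result covers full covariance matrices without a loss in the dimension.

## 2.2 A Convex Relaxation

We adapt the Lovász-extension relaxation for submodular cost allocation (Chekuri and Ene, 2011; see also Svitkina and Tardos, 2010).

A **facility** is a pair $f=(b,W_f)$ with $b\in[n]$, anchor $B_f=P_b$, and
$$W_f\in\big\{(1+\varepsilon)^a w_i:\ i\in[n],\ a=0,\dots,\lceil\log_{1+\varepsilon}n\rceil\big\}.$$
There are $O(n^2\log n/\varepsilon)$ facilities. Each has its own $Q_f,G_f,F_f$ from Definition 2. With $A_f(\theta)=\{i:z_{if}\ge\theta\}$, we minimize the convex function
$$\Phi=\sum_f\int_0^1F_f(A_f(\theta))\,d\theta$$
subject to
$$\sum_fy_f\le k,\qquad\sum_fz_{if}=1,\qquad0\le z_{if}\le y_f\le1,\qquad\sum_iw_iz_{if}\le W_fy_f .\tag{3}$$

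**Lemma 6.** There is an integral solution of (3) with exactly $k$ open facilities and $\Phi\le(1+346\varepsilon)\,\mathrm{OPT}$.

*Proof.* For each optimal cluster $K$, let the anchor $B$ be a member minimizing $D(B,M_K)$. Choose a capacity $W\in[w(K),(1+\varepsilon)w(K)]$. One exists because $w(K)$ lies between the largest weight in $K$ and $n$ times that weight. Then
$$2WJ(M_K,B)\le WD(B,M_K)\le(1+\varepsilon)\operatorname{cost}(K).$$
Lemma 5 with $M=M_K$ gives $F(K)\le(1+346\varepsilon)\operatorname{cost}(K)$. Open these $k$ facilities and assign each cluster to its own. ∎

Both algorithms use the following consequences of feasibility. Discard facilities with $y_f=0$, and write
$$g_f(\theta)=G_f(A_f(\theta)),\qquad Q_{f,\theta}=Q_f(A_f(\theta)),\qquad\lambda_f=\frac1{y_f}\int_0^{y_f}g_f(\theta)\,d\theta .$$
The capacity constraint implies
$$\sum_iw_i\sum_fz_{if}\big(\varepsilon J(P_i,B_f)+\lambda_f\big)\le\Phi.\tag{4}$$

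For each $f$, add the points in order of nonincreasing $z_{if}$. Let $m_{if}$ be the increments of $F_f$, and put $\rho_{if}=6m_{if}/(\varepsilon w_i)$. Every set $A_f(\theta)$ is a prefix of this order, so $\Phi=\sum_{i,f}z_{if}m_{if}$. Hence
$$\sum_iw_i\sum_fz_{if}\rho_{if}=6\Phi/\varepsilon.\tag{5}$$
If $\theta\le z_{if}$, then $A_f(\theta)$ contains $i$ and all its predecessors. Submodularity and (1) give
$$D(P_i,Q_{f,\theta})\le g_f(\theta)+\rho_{if}\qquad\text{for }0<\theta\le z_{if}.\tag{6}$$

# 3 Clustering via Rounding of the Surrogate

## 3.1 A Sharp Guarantee for a Fixed Number of Clusters

We give each facility a random threshold of mean slightly below $1/k$. Random thresholds of this size originate in the algorithm of Lovász (1975) for vertex cover in $k$-partite hypergraphs. Here, the inflation of a center is paid by every point that uses it, so we must control the cost point by point.

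*Proof of Theorem 1(a).* We assume that $k$ exceeds a universal constant, since part (b), proved independently below, covers smaller $k$. Set
$$\varepsilon=\frac1{\lceil k^{1/3}\rceil},\qquad\tau=1-2\varepsilon,\qquad T=\frac{2\tau}k,\qquad\kappa=\frac k{\tau^2}.$$

The algorithm tries every set of $k$ facilities. It fixes $y$ to the indicator of that set and, if the program is feasible, minimizes $\Phi$ over $z$. It then tries all choices of one center $Q_{f,\theta}$ per facility, of which there are at most $(n+1)^k$. Points are assigned to their best centers, and the cheapest resulting partition is returned.

Consider the facilities of Lemma 6. For the analysis, draw the thresholds $\theta_f$ independently and uniformly from $(0,T]$. Their sum has mean $\tau$ and variance at most $1/(3k)$. By Chebyshev's inequality, the event
$$\Omega=\Big\{\sum_f\theta_f\le1-\varepsilon\Big\}$$
has probability $1-O(\varepsilon)$.

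Fix a point $i$, suppress its index, and ignore facilities with $z_f=0$. Put $a=\sum_fz_f\lambda_f$ and $r=\sum_fz_f\rho_f$. Call $f$ **available** if $\theta_f\le z_f$, and **good** if
$$\lambda_f\le\kappa a\min\{z_f,T\}\qquad\text{and}\qquad\rho_f\le r/\varepsilon .$$

*Good facilities have mass at least $\varepsilon$.* Let $X$ be the set violating the first condition, and write $z(X)=\sum_{f\in X}z_f$. If $X$ is nonempty, then $a>0$. Since $z\min\{z,T\}\ge Tz-T^2/4$ for all $z\ge0$,
$$a\ge\kappa a\sum_{f\in X}z_f\min\{z_f,T\}\ge\kappa a\Big(Tz(X)-\frac{kT^2}4\Big)=a\Big(\frac{2z(X)}\tau-1\Big).$$
Thus $z(X)\le\tau=1-2\varepsilon$. By Markov's inequality, the second condition fails on mass at most $\varepsilon$.

*Some good facility is available.* In this case, use the first available good facility in a fixed order. Given that this is $f$, the threshold $\theta_f$ is uniform on $(0,\min\{z_f,T\}]$. By (6), the conditional expected divergence is at most
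$$\frac{\lambda_f}{\min\{z_f,T\}}+\rho_f\le\kappa a+\frac r\varepsilon .$$

*No good facility is available.* This event has probability
$$\prod_{f\text{ good}}(1-z_f/T)_+\le e^{-\varepsilon k/2}.$$
Facilities with $z_f\ge\varepsilon/k$ have total mass at least $1-\varepsilon$. On $\Omega$, one of them must therefore be available. That facility is not good, and the thresholds of such facilities are independent of the present event. Also, $\mathbb E\,g_f(\theta_f)\le\lambda_f/T$. The expected contribution of this case on $\Omega$ is thus at most
$$e^{-\varepsilon k/2}\sum_{f:\,z_f\ge\varepsilon/k}\Big(\frac{\lambda_f}T+\rho_f\Big)\le e^{-\varepsilon k/2}\,\frac k\varepsilon\Big(\frac aT+r\Big)\le a+r$$
for sufficiently large $k$.

We sum both cases over the points and apply (4) and (5):
$$\mathbb E\Big[\mathbf 1_\Omega\sum_iw_i\min_fD(P_i,Q_{f,\theta_f})\Big]\le\Big(\kappa+1+\frac{12}{\varepsilon^2}\Big)\Phi=\big(k+O(k^{2/3})\big)\Phi .$$
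Divide by $\mathbb P(\Omega)$ and use $\Phi\le(1+346\varepsilon)\mathrm{OPT}$. Some choice of centers then has total divergence at most $(k+O(k^{2/3}))\mathrm{OPT}$. The algorithm tries this choice, and Lemma 1 bounds the cost of its partition. ∎

## 3.2 A Guarantee for Any Number of Clusters

Without enumeration, the relaxation may open many facilities fractionally, and we have to merge them. The next lemma bounds the variance of a cluster by any fractional cover of its members. Throughout this subsection, $\varepsilon=1$.

**Lemma 7.** Let $A_s\subseteq K$ and $\alpha_s$ be as in Lemma 3. For arbitrary positive definite $B$ and $Q_s$,
$$\operatorname{cost}(K)\le847\sum_s\alpha_s\Big(\sum_{i\in A_s}w_iD(P_i,Q_s)+2w(K)J(Q_s,B)\Big).$$

*Proof.* Use Definition 2 with anchor $B$ and $W=w(K)$. Lemma 1, inequality (1), and Lemma 3 give
$$\operatorname{cost}(K)\le\sum_{i\in K}w_iD(P_i,Q(K))\le7F(K)\le7\sum_s\alpha_sF(A_s).$$
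By Lemma 5 with $M=Q_s$, each $F(A_s)$ is at most $121$ times the bracket in the statement. ∎

We select cluster representatives in order of increasing fractional cost, as Charikar et al. (2002) do for metric $k$-median.

*Proof of Theorem 1(b).* Solve (3), so that $\Phi\le347\,\mathrm{OPT}$. Define
$$C_i=\sum_fz_{if}\big(J(P_i,B_f)+\lambda_f\big),\qquad o(i,l)=\sum_f\frac{z_{if}z_{lf}}{y_f}.$$
Feasibility and the Cauchy-Schwarz inequality give $1/k\le o(i,i)\le1$.

Process the points in order of nondecreasing $C_i$. If an earlier **leader** $l$ has $o(i,l)\ge1/k^2$, put $i$ in the cluster of $l$. Otherwise, make $i$ the leader of a new cluster.

There are at most $k$ leaders. Indeed, a set $S$ of $k+1$ leaders would satisfy
$$\frac{(k+1)^2}k\le\sum_f\frac{\big(\sum_{l\in S}z_{lf}\big)^2}{y_f}=\sum_{l,l'\in S}o(l,l')<(k+1)+\frac{k(k+1)}{k^2}=\frac{(k+1)^2}k ,$$
where the first step is the Cauchy-Schwarz inequality.

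Let $K$ be the cluster of a leader $l$. For $\theta\in(0,y_f]$, give the set $K\cap A_f(\theta)$ the center $Q_{f,\theta}$ and the multiplier $k^2(z_{lf}/y_f)\,d\theta$. Only finitely many distinct sets and centers occur. Each $i\in K$ is covered with total multiplier $k^2o(i,l)\ge1$. By Lemmas 2 and 4,
$$J(Q_{f,\theta},P_l)\le g_f(\theta)+2J(P_l,B_f).$$
We apply Lemma 7 with $B=P_l$, followed by (6):
$$\begin{aligned}\frac{\operatorname{cost}(K)}{847k^2}&\le\sum_f\frac{z_{lf}}{y_f}\int_0^{y_f}\Big(\sum_{i\in K\cap A_f(\theta)}w_i\rho_{if}+w(K)\big(3g_f(\theta)+4J(P_l,B_f)\big)\Big)d\theta\\&\le\sum_{i\in K}w_i\sum_fz_{if}\rho_{if}+4w(K)C_l .\end{aligned}$$
Since $C_l\le C_i$ for all $i\in K$, (4) and (5) bound the sum over all clusters by $10\Phi$. The total cost is at most $8470k^2\Phi=O(k^2)\,\mathrm{OPT}$. ∎

## 3.3 Finite Precision

All matrix functions above can be evaluated to additive error $2^{-p}$ in time polynomial in $p$ and the input size. The ellipsoid method minimizes $\Phi$ over the rational polytope (3) to the same accuracy in polynomial time (Grötschel et al., 1988). The rounding proofs apply to every feasible solution. Approximate comparisons of divergences, costs, or the values $C_i$ cause only additive errors.

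These errors can be made negligible relative to $\mathrm{OPT}$. Some optimal cluster contains two distinct matrices $P,P'$, so Lemma 1 gives $\mathrm{OPT}\ge2J(P,P')\min_iw_i$. The number $e^{2J(P,P')}$ is a rational greater than one of polynomial bit length. Hence $\mathrm{OPT}\ge2^{-\mathrm{poly}}$, and polynomially many bits suffice.

# 4 Limits of Approximation in the Primal and Dual Space

## 4.1 From Variances to Unions of Sets

Both parts of Theorem 2 pass through one combinatorial problem. Given sets $S_1,\dots,S_n\subseteq[d]$, write $S_K=\bigcup_{i\in K}S_i$. The **union cost** of a partition is
$$U=\sum_K\sum_{i\in K}|S_K\setminus S_i|.$$

**Lemma 8.** Fix an integer $a\ge2$ and let $L=(3n)^a$. Let $P_i$ be diagonal, with entries $L$ on $S_i$ and $1$ elsewhere. With unit weights, every partition satisfies
$$(1-1/a)\,U\ln L\le\sum_K\operatorname{cost}(K)\le U\ln L .$$

*Proof.* For the upper bound, use the center with entries $L$ on $S_K$ and $1$ elsewhere. Each element of $S_K\setminus S_i$ contributes $\varphi(1/L)\le\ln L$, and the other coordinates contribute zero.

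For the lower bound, the entries of $M_K$ on $S_K$ are at least $L/n$. Each element of $S_K\setminus S_i$ thus contributes at least $\ln(L/n)-1\ge(1-1/a)\ln L$ to $D(P_i,M_K)$. The other contributions are nonnegative. ∎

As $a$ is an arbitrary constant, it suffices to prove Theorem 2 for the union cost.

## 4.2 Linear Growth in the Number of Clusters

**Lemma 9 (Guruswami et al., 2015).** For $k\ge4$ and $\gamma>0$, it is NP-hard to approximate minimum vertex cover within $\frac k2-1+\frac1{2k}-\gamma$ in $k$-uniform $k$-partite hypergraphs with a given partition.

*Proof of Theorem 2(a).* Let the hypergraph have vertex set $V=V_1\cup\dots\cup V_k$ and $m\ge1$ edges. Each edge has exactly one vertex in each part. Our sets are the edges, together with $N$ copies of $V\setminus V_j$ for each $j$.

Given a cover $X$, put the copies of $V\setminus V_j$ in cluster $j$. Put each edge in a cluster $j$ such that its vertex in $V_j$ belongs to $X$. This gives $U\le N|X|+m|V|$.

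Conversely, take any partition. Divide the copies into $N$ batches, each holding one copy for every $j$. Some batch contributes at most $U/N$, and we extract a cover of at most this size.

- Suppose its copies for $j\ne j'$ share a cluster. The union of that cluster contains $V_j$, so the batch contributes at least $|V_j|$. The part $V_j$ is itself a cover.
- Otherwise, its copies occupy all $k$ clusters, say $K_1,\dots,K_k$ in order. Then $\bigcup_j(S_{K_j}\cap V_j)$ meets every edge, and its size is the contribution of the batch.

With $N=am|V|$, a ratio $\alpha$ for the union cost gives the ratio $(1+1/a)\alpha$ for vertex cover. Lemma 9 completes the proof. ∎

## 4.3 The Leading Constant

We use the Small Set Expansion Hypothesis only through the following result on hypergraph bisection.

**Lemma 10 (Manurangsi, 2018).** Assume the Small Set Expansion Hypothesis. For every $\xi>0$, it is NP-hard to distinguish the following cases for a hypergraph $(V,\mathcal E)$.

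- *Yes:* There is a bisection $(V_0,V_1)$ such that each side contains at least a $(\frac12-\xi)$ fraction of the edges.
- *No:* Every set of at most $|V|/2$ vertices contains at most a $\xi$ fraction of the edges.

We take powers of the intersection graph of the edges, whose complement Manurangsi uses for biclique problems.

*Proof of Theorem 2(b).* Let $\Gamma(e)$ be the set of edges meeting $e$. For a constant $s$, both points and coordinates are indexed by $\mathcal E^s$, and
$$S_x=\Gamma(x_1)\times\dots\times\Gamma(x_s).$$
Let $n=|\mathcal E|^s$, and let $\sigma$ be the average density of the sets $S_x$. For a partition, let $h$ be the average over $x$ of the density of $S_K$, where $K$ is the cluster of $x$. Then $U=(h-\sigma)n^2$.

*Yes case.* For $c\in\{0,1\}^s$, consider the class of points with $x_j\subseteq V_{c_j}$ for all $j$. Edges on opposite sides are disjoint, so the union of a class has density at most $(\frac12+\xi)^s$. Distribute the $2^s$ classes evenly over $k-1$ clusters. The remaining points have density at most $2s\xi$ and form the last cluster. Thus
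$$h\le u:=\Big\lceil\frac{2^s}{k-1}\Big\rceil\Big(\frac12+\xi\Big)^s+2s\xi .$$

*No case.* A family of edges of density above $\xi$ spans more than half of $V$. It therefore meets all but a $\xi$ fraction of the edges.

We claim that if $K\subseteq\mathcal E^s$ has density above $2s\xi$, then $S_K$ misses at most a $(2^s-1)\xi$ fraction of the coordinates. The case $s=1$ was just shown. For $s>1$, let $K_e=\{x':(e,x')\in K\}$, and call $e$ heavy if $K_e$ has density above $2(s-1)\xi$. Heavy edges have density above $2\xi$.

By induction and Markov's inequality, at most a $2(2^{s-1}-1)\xi$ fraction of the tuples $t\in\mathcal E^{s-1}$ are missed by $S_{K_e}$ for at least half of the heavy $e$. For every other $t$, the family $\{e:t\in S_{K_e}\}$ has density above $\xi$. Hence $(e',t)\in S_K$ for all but a $\xi$ fraction of the edges $e'$. This proves the claim.

Clusters of density at most $2s\xi$ contain at most a $2ks\xi$ fraction of the points. So every partition has
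$$h\ge v:=1-2ks\xi-2^s\xi .$$

Choose $s$ large and then $\xi$ small, so that $v/u>k-1-\gamma$. In the Yes case, an algorithm with ratio $1\le\alpha<v/u$ returns a partition with
$$U\le\alpha(u-\sigma)n^2<(v-\sigma)n^2 .$$
This is impossible in the No case, so the algorithm distinguishes the two. ∎

## 4.4 The Variance in the Dual Space

The decomposition of Gruber and Buettner (2023) measures the variance of predictions in the dual space of the score, which for Gaussians is the space of natural parameters. Minimizing this variance reverses the divergence. The **dual problem** asks for Gaussians $\mathcal C_1,\dots,\mathcal C_k$ minimizing
$$\sum_iw_i\min_j\operatorname{KL}(\mathcal C_j\,\|\,\mathcal N_i),$$
where $\mathcal N_1,\dots,\mathcal N_n$ are the input Gaussians.

**Theorem 3.** For centered Gaussians, the upper and lower bounds on the ratio in Theorems 1 and 2 also hold for the dual problem. For general Gaussians and any constants $k\ge3$ and $a\ge1$, it is NP-hard to approximate the dual problem within $2^{n^a}$.

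The second part adapts the coloring reduction known from clustering with missing entries (see Eiben et al., 2021).

*Proof.* For centered inputs, optimal prototypes are centered. The identity $D(Q,P)=D(P^{-1},Q^{-1})$ then makes the two problems equivalent.

For the second claim, take a graph with $n$ vertices and $m$ arbitrarily oriented edges, and let $R=2^{\lceil n^a\rceil}$. Vertex $i$ becomes a product Gaussian of unit weight, with one coordinate per edge. That coordinate is $\mathcal N(R,1)$ if $i$ is the head, $\mathcal N(-R,1)$ if $i$ is the tail, and $\mathcal N(0,R^2)$ otherwise.

Suppose the graph is $k$-colorable. Give each color class the product prototype that equals $\mathcal N(-R,1)$ on edges whose tail it contains, and $\mathcal N(R,1)$ elsewhere. Each coordinate of each point contributes at most $\ln R+1/(2R^2)$. The optimum is therefore at most $nm(1+\ln R)$.

Otherwise, some prototype serves both ends of an edge. Let $c$ be its mean in that coordinate. Marginalization cannot increase the divergence, so these two points cost at least
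$$\tfrac12(c-R)^2+\tfrac12(c+R)^2\ge R^2 .$$
For large $n$, the gap between the two cases exceeds $R$. ∎

# 5 Conclusion and Outlook

## 5.1 Summary

We showed that Gaussian and Itakura-Saito clustering admit worst-case guarantees without restrictions on the input. For fixed $k$, the best ratio is linear in $k$ unless P = NP, and its leading constant is one under the Small Set Expansion Hypothesis. Both bounds come from the same property of the Gaussian Bregman Information: points share the expense of inflating a center, while the whole cluster pays for it. The two variances attached to the log score are equally hard to minimize for centered Gaussians, and differ sharply once the means may vary.

## 5.2 Open Challenges

When the running time must also be polynomial in $k$, a gap remains between $k$ and $O(k^2)$. Under P ≠ NP alone, the leading constant for fixed $k$ is determined only up to a factor of two. We did not optimize the lower-order terms, so the exact thresholds for small $k$ are open. In particular, our results do not exclude an approximation scheme for $k=2$.

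## 5.3 Future Directions

Our rounding procedures use the score only through the decomposition in Lemma 1, the relaxed triangle inequality, and Lemmas 4 and 5. It would be useful to know which other proper scores have such a surrogate. In addition, the clustering objective is only an upper bound on the divergence between a mixture and its reduction. Approximating that divergence directly is a separate problem.
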